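\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{natbib,amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{algo}{Algorithm}
\newtheorem{remark}{Remark}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Pro}{\mathbb{P}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\Cov}{\operatorname{Cov}}
\newcommand{\IHT}{\operatorname{IHT}}
\newcommand{\sS}{\mathsf{S}}
\newcommand{\sV}{\mathsf{V}}
\newcommand{\sC}{\mathsf{C}}
\newcommand{\sD}{\mathsf{D}}
\newcommand{\sh}{\mathsf{h}}

\begin{document}

\title{Optimal Estimation without Initialization for High-Dimensional Mixed Linear Regression}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the estimation of two $s$-sparse vectors in $\R^p$ from $n$ unlabeled observations of a mixed linear regression (MLR) with unknown mixing proportion and unknown design covariance. The existing guarantees for the EM algorithm require a starting point near the truth, a strong signal, Gaussian data and a known noise level, and they lose logarithmic factors. We give an estimator, computable in nearly linear time, that has none of these requirements. Suppose that the mixing proportion is bounded away from $0$, $1/2$ and $1$, and that the two vectors are separated by at least a fixed, arbitrarily small multiple of the noise level $\sigma$. Then the error is of the optimal order $\sigma\sqrt{s\log(ep/s)/n}$ as soon as $n\gtrsim s\log(ep/s)$, for unknown nondegenerate sub-Gaussian designs and unknown sub-Gaussian noise.

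More generally, we determine the minimax rate at every signal-to-noise ratio and show that the estimator attains it above an explicit sample size. For Gaussian designs and $s\le p^{1/2-c}$, this sample size is matched up to a constant factor by a lower bound for low-degree tests. Under a strong signal, a variant of the estimator allows the two components to have different unknown noise distributions.

\bigskip
\noindent\emph{KEYWORDS}: iterative hard thresholding, low-degree polynomials, method of moments, minimax rate, trimming
\end{abstract}

\section{INTRODUCTION}

Mixed linear regression (MLR) describes a population whose subgroups respond differently to the same covariates, when membership in the subgroups is not recorded. If the covariates outnumber the observations, the regression vectors are usually assumed to be sparse. The likelihood is not concave, and most of the theory for this setting is local. It explains how to improve an estimate that is already good, but not how to find one.

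We observe independent copies $(x_i,y_i)$, $i=1,\dots,n$, of a pair $(x,y)\in\R^p\times\R$ with
\begin{equation}\label{eq:model}
y=x^\top\beta_z+\epsilon,\qquad \Pro(z=1)=\omega,\quad \Pro(z=2)=1-\omega .
\end{equation}
The design $x$, the hidden label $z$ and the noise $\epsilon$ are independent, and $\beta_1,\beta_2$ have at most $s$ nonzero entries each. The proportion $\omega$ and the distributions of $x$ and $\epsilon$ are unknown. We address three questions.
\begin{enumerate}
\item Can $\beta_1$ and $\beta_2$ be estimated in polynomial time, with no initial value, from $n\asymp s\log(ep/s)$ observations, and at the rate that would be optimal with known labels?
\item What is the optimal rate when the two vectors are close, and how many observations does an efficient algorithm need to reach it?
\item Can the two components have different unknown noise levels? This question was raised by \citet[Section 7]{zmcl}.
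\end{enumerate}

\subsection{Related Works}

Without sparsity, \citet{cyc} obtained the minimax rate up to logarithmic factors for balanced mixtures with standard Gaussian design and known noise variance. Their convex program is built on the product of the two residuals, which we use as well. \citet{khc} studied EM for the symmetric model at all signal-to-noise ratios (SNR). Regressions of powers of the response were used by \citet{cl} and \citet{bkv}. \citet{zn} exploited unequal proportions and proved a guarantee at the population level. Recently \citet{cqw} gave a polynomial-time algorithm for any number of components under a standard Gaussian design, with a sample size polynomial in the dimension.

For sparse vectors, \citet{sbv} analyzed the penalized likelihood, and \citet{wgnl} and \citet{yc} analyzed regularized EM in the symmetric model. The starting point of this paper is Theorem 1 of \citet{zmcl}, which allows unknown $\omega$ and unknown design covariance. It gives the rate $\sqrt{s\log p\log n/n}$ for a penalized EM algorithm that uses a fresh batch of data at each iteration. \citet{wzm} removed the batches and obtained the rate $\log n\sqrt{s\log p/n}$. These are the best results we know for this model. Both assume Gaussian design and noise, a known noise variance, an SNR above a large constant and an initial value near the truth.

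For $\omega=1/2$ and $\beta_1=-\beta_2$, there is strong evidence that efficient algorithms need about $s^2$ observations \citep{flwy,bb,av}. \citet{av} also showed, for standard Gaussian designs and their signal priors, that detection is easy outside this symmetric case. Their marginal screening recovers the joint support if the entries of $\omega\beta_1+(1-\omega)\beta_2$ on that support are large enough. Our results cover arbitrary sparse vectors, including those for which this average is zero.

Several of our tools are borrowed. Iterative hard thresholding is analyzed in \citet{bd}, and its use with an enlarged sparsity level follows \citet{jtk}. Discarding extreme terms of a gradient appears in \citet{cc} and, for sparse EM, in \citet{wglx}. Skewness is a classical way to find the direction separating an unbalanced location mixture; see \citet{rnv}. The use of a monotone link to obtain global convergence is familiar from \citet{kkks}.

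\subsection{Main Contributions}

\begin{enumerate}
\item We construct an estimator that needs no initial value and works for unknown non-Gaussian design and noise distributions (Theorem~\ref{thm:main}). For unbalanced mixtures it answers the first question positively at every fixed positive SNR (Corollary~\ref{cor}). Given an initial value, it improves the rates of \citet{zmcl} and \citet{wzm} for balanced mixtures too (Theorem~\ref{thm:local}).
\item We prove that its rate is minimax optimal at every SNR, with no logarithmic gap (Theorem~\ref{thm:minimax}). For Gaussian designs, a low-degree lower bound matches the required sample size jointly in the sparsity, the imbalance and the SNR (Theorem~\ref{thm:ld}).
\item Under a strong signal, we obtain the optimal rate when the components have different unknown noise distributions (Theorem~\ref{thm:unequal}).
\end{enumerate}

\subsection{Organization and Notation}

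We write $\|\cdot\|$ for the Euclidean norm, $e_j$ for the coordinate vectors, and $\|\cdot\|_{L^q}$ and $\|\cdot\|_{\psi_2}$ for the moment and sub-Gaussian norms of a random variable. The operator $H_k$ keeps the $k$ entries of largest magnitude and sets the others to zero. Ties are always broken by index. For $u\in\R^p$ let $X_u=x^\top u$. With $\sigma^2=\E\epsilon^2$ and $\delta=\beta_1-\beta_2$, put
\[
d=s\log\frac{ep}{s},\quad \lambda=\sqrt{\frac dn},\quad \Delta=\|\delta\|,\quad \tau=\sigma+\Delta,\quad \vartheta=\frac{\Delta}{\tau},\quad \eta=|2\omega-1| .
\]
Thus $\vartheta\asymp\min(1,\Delta/\sigma)$ measures the SNR and $\eta$ measures the imbalance. The loss is
\[
\ell(\hat\beta,\beta)=\min\big\{\|\hat\beta_1-\beta_1\|+\|\hat\beta_2-\beta_2\|,\ \|\hat\beta_1-\beta_2\|+\|\hat\beta_2-\beta_1\|\big\}.
\]
The symbols $c,C$ denote positive constants whose values can change between occurrences.

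Section~\ref{sec:est} presents the estimator and its rate. Section~\ref{sec:unequal} treats unequal noise distributions, and Section~\ref{sec:lower} gives the lower bounds. Section~\ref{sec:disc} discusses limitations. All proofs are in Section~\ref{sec:proofs}.

\section{ITERATIVE ESTIMATION VIA TRIMMED MOMENT EQUATIONS}\label{sec:est}

Let
\[
\mu=\omega\beta_1+(1-\omega)\beta_2,\qquad b=\sqrt{\omega(1-\omega)}\,\delta,\qquad \kappa=\frac{1-2\omega}{\sqrt{\omega(1-\omega)}} .
\]
Then $\beta_z=\mu+\zeta b$, where $\zeta=\sqrt{(1-\omega)/\omega}$ if $z=1$ and $\zeta=-\sqrt{\omega/(1-\omega)}$ if $z=2$. The first three moments of $\zeta$ are $0$, $1$ and $\kappa$, and $\omega=(1-\kappa/\sqrt{\kappa^2+4})/2$. Exchanging the labels changes the signs of $b$ and $\kappa$. The residual $r=y-X_\mu=\zeta X_b+\epsilon$ satisfies
\begin{equation}\label{eq:moments}
\E[r\mid x]=0,\qquad \E[r^2\mid x]=\sigma^2+X_b^2,\qquad \E[r^3\mid x]=\E\epsilon^3+\kappa X_b^3 .
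\end{equation}

The second identity is a sparse phase retrieval problem, which is hard to solve globally. The third has a monotone link. If $\E x=0$, then $\kappa^{1/3}b$ minimizes the convex function $\theta\mapsto\E[X_\theta^4/4-r^3X_\theta]$, whatever the distributions of $x$ and $\epsilon$ are. We use the third identity to find the direction of $b$ roughly, and the second to estimate $b$ accurately.

The errors in these equations grow with $\Delta$. A last step therefore switches to products of residuals that vanish at the truth when there is no noise.

\subsection{The Algorithm}

Let $n_1=\lceil n/2\rceil$. For a function $P=P(x,y)$, write $P_i=P(x_i,y_i)$. Let $I(P)$ consist of the $m=\lceil d\rceil$ indices $i\le n_1$ with the largest $|P_i|$. Define
\[
\sS[P]=\frac1{n_1}\sum_{i\le n_1,\ i\notin I(P)}P_i,\qquad
\sV[P]=\frac1{n_1}\sum_{i\le n_1,\ i\notin I(P)}P_ix_i,
\]
and $\sC[P;u]=\sV[PX_u]-\sS[P]\,\sV[X_u]$. These estimate $\E P$, $\E[Px]$ and $\Cov(P,X_ux)$.

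Given a vector field $G$, let $\IHT(G,\theta^0)$ be the result of $T$ iterations of
\[
\theta\leftarrow H_k\big(\theta-G(\theta)/L\big),\qquad k=\lceil 64L^4\rceil s,
\]
started at $\theta^0$. Here $L\ge1$ is a constant. We write $\|v\|_*=\|H_{2k}(v)\|$ and
\[
\Gamma(\omega)=\begin{pmatrix}\omega&-(1-\omega)\\ \omega(2-3\omega)&(1-\omega)(3\omega-1)\end{pmatrix}\otimes I_p .
\]
The $2\times2$ factor has determinant $\omega(1-\omega)$.

\begin{algo}\label{alg}
The inputs are $s$, $T$ and constants $K,L,A$.
\begin{enumerate}
\item \emph{Mean.} Let $\hat\mu=\IHT(\theta\mapsto\sV[X_\theta-y],0)$, $\hat r=y-X_{\hat\mu}$ and $\hat\tau^2=\sS[\hat r^2]$.

\item \emph{Direction.} Let $g=\sV[\hat r^3]/\hat\tau^3$. If $\|g\|_*\le A\lambda$, stop and return $\hat\beta_1=\hat\beta_2=\hat\mu$. Otherwise let
\[
\hat v=\IHT\big(\theta\mapsto\sV[X_\theta^3]-g/\|g\|_*,\ 0\big),\qquad \hat u=\hat v/\|\hat v\| .
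\]

\item \emph{Spread.} Define $\hat a>0$ and $\hat b$ by
\[
\hat a^2=\frac{\langle\sC[\hat r^2;\hat u],\hat u\rangle}{\langle\sC[X_{\hat u}^2;\hat u],\hat u\rangle},\qquad
\hat b=\IHT\Big(\theta\mapsto\frac{\sC[X_\theta^2-\hat r^2;\hat u]}{2\hat a},\ \hat a\hat u\Big).
\]

\item \emph{Proportion.} Clip $W=(\hat r^3-3\hat\tau^2\hat r)X_{\hat b}$ at $\pm\hat\tau^3\|\hat b\|/\lambda$, and let $\bar W$ be the average of the clipped values over $i>n_1$. Put $\hat\kappa=\bar W/\langle\sV[X_{\hat b}^3],\hat b\rangle$. Let $\hat\omega$ be the point of $[1/K,1-1/K]$ nearest to $(1-\hat\kappa/\sqrt{\hat\kappa^2+4})/2$, and set
\[
\tilde\beta_1=H_s\Big(\hat\mu+\sqrt{\tfrac{1-\hat\omega}{\hat\omega}}\,\hat b\Big),\qquad
\tilde\beta_2=H_s\Big(\hat\mu-\sqrt{\tfrac{\hat\omega}{1-\hat\omega}}\,\hat b\Big).
\]
If $\|\hat b\|\le\hat\tau/A$, return $\hat\beta=\tilde\beta=(\tilde\beta_1,\tilde\beta_2)$.

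\item \emph{Refinement.} For $\theta\in\R^{2p}$ put $(\xi_1,\xi_2)=\Gamma(\hat\omega)^{-1}\theta$, $\Delta_\theta=\|\xi_1-\xi_2\|$ and $w=(\xi_1-\xi_2)/\Delta_\theta$. With
\[
\rho_1=y-X_{\xi_1},\qquad \rho_2=y-X_{\xi_2},\qquad \rho_3=y-X_{3\hat\mu-\xi_1-\xi_2},
\]
define
\begin{equation}\label{eq:G}
G(\theta)=-\big(\sC[\rho_1\rho_2;w]/\Delta_\theta,\ \ \sV[\rho_1\rho_2\rho_3]/\Delta_\theta^2\big).
\end{equation}
Return $\hat\beta=\Gamma(\hat\omega)^{-1}\IHT(G,\Gamma(\hat\omega)\tilde\beta)$.
\end{enumerate}
If an expression is undefined, return $\hat\beta_1=\hat\beta_2=\hat\mu$.
\end{algo}

The residual $\rho_3$ is chosen so that the unknown noise variance cancels from the cubic equation. All iterations reuse the first half of the sample, and the second half enters only through the scalar $\bar W$. The total cost is $O(Tnp)$ operations.

For Gaussian designs we also consider the \emph{Gaussian option}. Here $g$ in Step 2 is the vector of largest $\|\cdot\|_*$ norm among $\sV[\hat r^3]/\hat\tau^3$ and $\sC[\hat r^2;e_j]/\hat\tau^2$, $j=1,\dots,p$. This adds $O(np^2)$ operations. Starting from one large coordinate is a known device in sparse phase retrieval \citep{wr}.

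\subsection{Rate of Convergence}

We impose the following conditions for a constant $K\ge2$.
\begin{itemize}
\item[(C1)] Design: $\E x=0$, and $\|X_u\|_{\psi_2}\le K$ and $\Var(X_uX_v)\ge1/K$ for all unit vectors $u,v$.
\item[(C2)] Noise: $\E\epsilon=0$, $\sigma>0$ and $\|\epsilon\|_{\psi_2}\le K\sigma$.
\item[(C3)] Parameters: $1/K\le\omega\le1-1/K$, and $\beta_1,\beta_2$ are $s$-sparse, where $1\le s\le p$.
\end{itemize}
Condition (C1) holds for $N(0,\Sigma)$ when the eigenvalues of $\Sigma$ are bounded above and below. It also holds for $\Sigma^{1/2}$ times a vector of independent standardized sub-Gaussian entries with fourth moments bounded away from one. No sparsity of $\Sigma$ or $\Sigma^{-1}$ is needed.

A similar condition on products is used in phase retrieval by \citet{em}. Some condition of this kind is necessary: with a Rademacher design and $\omega=1/2$, the pairs $\pm e_1$ and $\pm e_2$ generate the same data \citep{cyc}.

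The rate is
\begin{equation}\label{eq:rate}
\Psi_t(\Delta)=\sigma\sqrt{\frac dn}+\min\bigg\{\Delta,\ \frac{\sigma^2}{\Delta}\sqrt{\frac dn}+\frac{\sigma^3}{\Delta^2}\sqrt{\frac tn}\bigg\}.
\end{equation}

\begin{theorem}\label{thm:main}
Assume (C1)--(C3). There are constants $L,A,C_0,C$, depending only on $K$, with the following property. Suppose that
\begin{equation}\label{eq:nT}
n\ge C_0d,\qquad T\ge C_0\log\big\{n+n(\|\beta_1\|+\|\beta_2\|)/\sigma\big\}.
\end{equation}
Then for each $t\in[1,d]$, with probability at least $1-e^{1-t}$, the output of Algorithm~\ref{alg} satisfies:
\begin{itemize}
\item[(i)] $\ell(\hat\beta,\beta)\le C(\sigma\lambda+\Delta)$;
\item[(ii)] $\ell(\hat\beta,\beta)\le C\Psi_t(\Delta)$, provided that $n\ge C_0d/(\eta^2\vartheta^6)$.
\end{itemize}
If $x$ is Gaussian and the Gaussian option is used, the same holds with the condition in (ii) weakened to $n\ge C_0n_*$, where
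\begin{equation}\label{eq:nstar}
n_*=\frac{d}{\vartheta^4}\min\Big\{s,\ \frac1{\eta^2\vartheta^2}\Big\}.
\end{equation}
\end{theorem}

Since $d\ge\log(ep)$, the choice $t=d$ answers the first question of the introduction.

\begin{corollary}\label{cor}
Assume (C1)--(C3), and let $|2\omega-1|\ge c_1$ and $\Delta\ge c_1\sigma$ for an arbitrary constant $c_1>0$. There is a constant $C=C(K,c_1)$ such that, if $n\ge Cs\log(ep/s)$ and $T$ satisfies \eqref{eq:nT}, then with probability at least $1-p^{-1}$,
\[
\ell(\hat\beta,\beta)\le C\sigma\sqrt{\frac{s\log(ep/s)}{n}} .
\]
\end{corollary}

The error bound is uniform in $\|\beta_1\|$, $\|\beta_2\|$ and $\Delta/\sigma\ge c_1$. Imbalance is used only in Step 2, as the next result shows.

\begin{theorem}\label{thm:local}
Assume (C1)--(C3), \eqref{eq:nT} and $n\ge C_0d/\vartheta^4$, with constants depending only on $K$. For each $t\in[1,d]$, the bound $\ell(\hat\beta,\beta)\le C\Psi_t(\Delta)$ holds with probability at least $1-e^{1-t}$ in either of the following cases.
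\begin{itemize}
\item[(i)] A fixed initial value with $\ell(\beta^{(0)},\beta)\le\Delta/C_0$ is given, and Step 2 is replaced by taking $\hat u$ to be the unit vector along $H_{2s}(\beta^{(0)}_1-\beta^{(0)}_2)$.
\item[(ii)] No initial value is given, and Step 2 is replaced by the exhaustive search \eqref{eq:search} below.
\end{itemize}
\end{theorem}

\begin{remark}
When $\Delta\gtrsim\sigma$, the initialization in Theorem~\ref{thm:local}(i) has the form assumed by \citet{zmcl} and \citet{wzm}. The theorem then removes their factors $\sqrt{\log n}$ and $\log n$ and replaces $\log p$ by $\log(ep/s)$. It does so without Gaussianity or knowledge of $\sigma$, and it allows $\omega=1/2$.
\end{remark}

\section{UNEQUAL NOISE DISTRIBUTIONS}\label{sec:unequal}

We now let the noise distribution depend on the label. In place of the independence of $\epsilon$ and $z$, we assume the following.
\begin{itemize}
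\item[(C4)] The pair $(z,\epsilon)$ is independent of $x$, and $\E[\epsilon\mid z]=0$. Moreover, $\E(X_u^2X_v-a_0-a_1X_u)^2\ge1/K$ for all unit vectors $u,v$ and all $a_0,a_1\in\R$.
\end{itemize}
Condition (C2) now refers to the marginal law of $\epsilon$. For a design $N(0,\Sigma)$, the expectation in (C4) is at least $2\lambda_{\min}(\Sigma)^3$, by projection onto the Hermite polynomials of degree three.

Unequal variances add an unknown multiple of $X_\delta$ to the cubic moments. We remove it by replacing $\sV[\rho_1\rho_2\rho_3]$ in \eqref{eq:G} with $\sD[\rho_1\rho_2\rho_3;w]$, where
\[
\sD[P;w]=\sV[PX_w^2]-\sS[P]\,\sV[X_w^2]-\frac{\sS[PX_w]}{\sS[X_w^2]}\,\sV[X_w^3].
\]

\begin{theorem}\label{thm:unequal}
Assume (C1)--(C4) and \eqref{eq:nT}, with constants depending only on $K$. If $\eta\Delta^2\ge C_0\sigma^2$ and $n\ge C_0d/\eta^2$, then with probability at least $1-e^{1-d}$ the modified algorithm satisfies
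\[
\ell(\hat\beta,\beta)\le C\sigma\sqrt{s\log(ep/s)/n}.
\]
With an initial value used as in Theorem~\ref{thm:local}(i), the two conditions involving $\eta$ can be replaced by $\Delta^2\ge C_0\sigma^2$.
\end{theorem}

\section{STATISTICAL AND COMPUTATIONAL LOWER BOUNDS}\label{sec:lower}

In this section $x\sim N(0,I_p)$ and $\epsilon\sim N(0,\sigma^2)$ in model \eqref{eq:model}, and both laws may be known.

\subsection{The Minimax Rate}

Let $\Theta(\Delta_0)$ be the set of $(\omega,\beta_1,\beta_2)$ with $2/3\le\omega\le3/4$, $s$-sparse $\beta_1,\beta_2$, and $\Delta_0\le\Delta\le2\Delta_0$.

\begin{theorem}\label{thm:minimax}
There is an absolute constant $c>0$ such that, for $2\le s\le p/8$ and all $n$ and $\Delta_0>0$,
\[
\inf_{\hat\beta}\ \sup_{\Theta(\Delta_0)}\ \Pro\big\{\ell(\hat\beta,\beta)\ge c\,\Psi_1(\Delta_0)\big\}\ge c .
\]
\end{theorem}

\begin{remark}
Let $n\ge16C_0d$. If $n\ge C_0d/\vartheta^4$, Theorem~\ref{thm:local}(ii) matches this bound, since $\Psi_t\le\sqrt t\,\Psi_1$. Otherwise $\Delta\le\sigma$ and $\Delta^2\lesssim\sigma^2\lambda$. Then $\Psi_1\asymp\sigma\lambda+\Delta$, and Theorem~\ref{thm:main}(i) matches it. Thus $\Psi_1$ is the minimax rate at every SNR.

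Its largest value over $\Delta$ has order $\sigma\{(d/n)^{1/4}+n^{-1/6}\}$, the form found by \citet{dwyz} for dense location mixtures. The term $\sigma^3/(\Delta^2\sqrt n)$ is the cost of the unknown proportion and is absent from the balanced rates of \citet{cyc}.
\end{remark}

\subsection{A Low-Degree Lower Bound}

Let $u$ equal $s^{-1/2}$ on a uniformly random set of $s$ coordinates and zero elsewhere. Let $\Pro$ be the law of the sample, averaged over $u$, when $\beta_1=(1-\omega)\Delta u$ and $\beta_2=-\omega\Delta u$. Let $\Q$ be the law under which the design and the responses are independent and have the same marginals as under $\Pro$.

We use the low-degree framework of \citet{hopkins}. A statistic has \emph{degree at most $D$} if it is a polynomial of degree at most $D$ in the entries of the design, with coefficients that are arbitrary square-integrable functions of the responses.

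\begin{theorem}\label{thm:ld}
Let $1/K\le\omega\le1-1/K$, $s<\sqrt p$, $\Lambda_p=\log(p/s^2)$ and $1\le j_0\le s/2$. There is a constant $c=c(K)>0$ such that, if
\[
n\le c\,\frac{s\Lambda_p}{\vartheta^4}\min\Big\{\frac{s}{j_0},\ \frac1{\eta^2\vartheta^2}\Big\},
\]
then every statistic $f$ of degree at most $j_0\Lambda_p/4$ satisfies
\[
(\E_\Pro f-\E_\Q f)^2\le\big(e^{s/\sqrt p}-1\big)\Var_\Q f .
\]
\end{theorem}

\begin{remark}
Suppose that $s\to\infty$ and $s\le p^{1/2-c}$, so that $s\Lambda_p\asymp d$. If $n=o(n_*)$, we may let $j_0\to\infty$. Statistics up to a degree much larger than $\log p$ then fail to separate $\Pro$ from $\Q$.

Conversely, $\Q$ is an instance of \eqref{eq:model} with $\Delta=0$ and sub-Gaussian noise. The proof of Theorem~\ref{thm:main} shows that, with the Gaussian option, the decision to stop in Step 2 distinguishes $\Pro$ from $\Q$ with high probability when $n\ge Cn_*$. Theorem~\ref{thm:ld} concerns a restricted class of tests. It is evidence, not proof, that no polynomial-time algorithm does better.
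\end{remark}

\section{DISCUSSION}\label{sec:disc}

For an unbalanced mixture, the third moment of the residual supplies the initial value that local analyses assume. Two further systems of moment equations then give the optimal rate. These guarantees concern a new estimator, and they do not show that EM converges globally.

Some limitations remain. The algorithm takes upper bounds $s$ and $K$ as inputs. Its constants have not been optimized, and we have not studied it numerically. For balanced mixtures with a non-Gaussian design, we need an initial value or an exhaustive search. Theorem~\ref{thm:unequal} does not cover weak signals. Finally, we have treated estimation only. Extending the confidence intervals and multiple tests of \citet{zmcl} to the present assumptions would require a separate analysis.

\section{PROOFS}\label{sec:proofs}

\subsection{Proof of Theorem~\ref{thm:main}}

Expectations refer to a fresh observation, with all estimates held fixed. Write $\Sigma=\E xx^\top$. For a unit vector $u$, (C1) gives $1/K\le\E X_u^4\le(\E X_u^2\,\E X_u^6)^{1/2}$. Together with (C1) itself, this shows that
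\begin{equation}\label{eq:eig}
\Sigma,\quad \E[X_u^2xx^\top]\quad\text{and}\quad\Cov(X_ux)\quad\text{have all eigenvalues in }[c,C].
\end{equation}
Put $M(v)=\E[X_v^3x]$. Since $\langle M(v),v\rangle=\E X_v^4$, every $2s$-sparse $v$ satisfies
\begin{equation}\label{eq:M}
\|v\|^3/K\le\|M(v)\|_*\le C\|v\|^3 .
\end{equation}
The constants in \eqref{eq:eig} and \eqref{eq:M} do not involve $k$, and $L$ will be chosen from them alone. Remainders are bounded by H\"older's inequality and by $\|\E[Yx]\|+\|\Cov(Y,X_ux)\|\le C\|Y\|_{L^2}$.

We need two lemmas, which are proved in Section~\ref{sec:lemmas}. Let $Z=(x,\epsilon/\sigma,1)\in\R^{p+2}$. Call $P$ a \emph{product of size $N$} if
\[
P=\prod_{j=1}^5\langle Z,a_{j,z}\rangle,\qquad \prod_{j=1}^5\|a_{j,l}\|\le N\quad(l=1,2),
\]
for some $10k$-sparse vectors $a_{j,l}$. The constant $1$ is an admissible factor, so shorter products are included.

\begin{lemma}\label{lem:trim}
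Assume (C1), (C2) and $n\ge4d$. With probability at least $1-e^{-d}/2$, simultaneously for all $N$ and all products $P$ of size $N$,
\[
|\sS[P]-\E P|+\|\sV[P]-\E[Px]\|_*\le C\lambda N ,
\]
where $C=C(K,L)$. No independence among $x$, $z$ and $\epsilon$ is required.
\end{lemma}

On this event, if $P$ has at most two nonconstant factors and $u$ is a $k$-sparse unit vector, then also
\begin{equation}\label{eq:Cerr}
\|\sC[P;u]-\Cov(P,X_ux)\|_*\le C\lambda N .
\end{equation}

\begin{lemma}\label{lem:iht}
Let $\theta^*$ be $4s$-sparse, let $\theta^0$ be $k$-sparse, and let $\nu\ge0$ and $R\ge\max(\|\theta^0-\theta^*\|,4L\nu)$. Suppose that for each $k$-sparse $\theta$ with $\|\theta-\theta^*\|\le R$ there is a symmetric matrix $J_\theta$ with eigenvalues in $[1/L,L]$ such that
\[
\|G(\theta)-J_\theta(\theta-\theta^*)\|_*\le\frac{\|\theta-\theta^*\|}{4L}+\nu .
\]
Then $\|\IHT(G,\theta^0)-\theta^*\|\le e^{-T/(2L^2)}\|\theta^0-\theta^*\|+4L\nu$.
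\end{lemma}

We work on the event of Lemma~\ref{lem:trim}. The constants are fixed in the following order: $L$, a small constant $c_*$, then $A$, then $C_0$. In Steps 1--4 the implicit constants depend only on $K$ and $L$. In Step 5 they may also depend on $A$. By \eqref{eq:nT}, $\lambda$ is as small as we need, and
\[
e^{-T/(2L^2)}\le\lambda,\qquad e^{-T/(2L^2)}(\|\beta_1\|+\|\beta_2\|)\le\sigma\lambda .
\]
These bounds absorb the first term of Lemma~\ref{lem:iht} in every application. Note also that $\|b\|\asymp\Delta$ and $|\kappa|\asymp\eta$.

\medskip\noindent\emph{Step 1.}
The product $X_\theta-y$ has size $\|\theta-\mu\|+\tau$, and $\E[(X_\theta-y)x]=\Sigma(\theta-\mu)$. Lemma~\ref{lem:iht} with $J_\theta=\Sigma$, $\nu=C\tau\lambda$ and any large $R$ gives
\begin{equation}\label{eq:h}
\|h\|\le C\tau\lambda,\qquad\text{where } h=\hat\mu-\mu .
\end{equation}
Hence $\hat r=r-X_h$ has size $2\tau$. By \eqref{eq:moments}, $\E[\hat r\mid x]=-X_h$ and
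\begin{align}
\E[\hat r^2\mid x]&=\sigma^2+X_b^2+X_h^2,\label{eq:r2}\\
\E[\hat r^3\mid x]&=\E\epsilon^3+\kappa X_b^3-3(\sigma^2+X_b^2)X_h-X_h^3.\label{eq:r3}
\end{align}
In particular
\begin{equation}\label{eq:tau}
|\hat\tau^2-\sigma^2-\E X_b^2|\le C\tau^2\lambda,\qquad \hat\tau\asymp\tau .
\end{equation}

\medskip\noindent\emph{Step 2.}
Let $g_0=\sV[\hat r^3]/\hat\tau^3$ and $\alpha_0=\kappa/\hat\tau^3$. Lemma~\ref{lem:trim}, \eqref{eq:r3}, $\E x=0$ and \eqref{eq:M} give
\[
\|g_0-\alpha_0M(b)\|_*\le C\lambda,\qquad \|\alpha_0M(b)\|_*\asymp\eta\vartheta^3 .
\]
For a Gaussian design, $M(b)=3(b^\top\Sigma b)\Sigma b$ and $\Cov(X_b^2,X_{e_j}x)=2(\Sigma b)_j\Sigma b$. By \eqref{eq:r2} and \eqref{eq:Cerr}, each $g_j=\sC[\hat r^2;e_j]/\hat\tau^2$ is therefore within $C\lambda$, in $\|\cdot\|_*$, of a multiple $\alpha_jM(b)=2(\Sigma b)_j\Sigma b/\hat\tau^2$. From $c\|b\|^2\le b^\top\Sigma b$ and the sparsity of $b$ we get $\|\Sigma b\|_*\ge c\|b\|$ and $\max_j|(\Sigma b)_j|\ge c\|b\|/\sqrt{s}$. Thus
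\[
c\vartheta^2/\sqrt s\le\max_{1\le j\le p}\|\alpha_jM(b)\|_*\le C\vartheta^2 .
\]

Suppose that the algorithm stops. Its loss is then at most $\Delta+2\|h\|\le C(\Delta+\sigma\lambda)$. Stopping also implies $\eta\vartheta^3\le CA\lambda$ and, under the Gaussian option, $\vartheta^2/\sqrt s\le CA\lambda$. For large $C_0$ this contradicts the sample size condition in (ii), or $n\ge C_0n_*$, respectively. Since $\Psi_t\le\sigma\lambda+\Delta$, it remains to show that the loss is at most $C\Psi_t(\Delta)$ whenever the algorithm does not stop.

So let $\|g\|_*>A\lambda$, and let $\alpha$ be the scalar attached to the selected vector $g$. Since $\|g\|_*\le C\vartheta^2+C\lambda$, we have $\vartheta^2\ge cA\lambda$ for large $A$. In particular $\Delta>0$. The vector $v^*=(\alpha/\|g\|_*)^{1/3}b$ satisfies
\[
\big\|M(v^*)-g/\|g\|_*\big\|_*\le C/A\le1/2 .
\]
By \eqref{eq:M}, $\|v^*\|$ lies between two positive constants that depend only on $K$. Moreover $M(\theta)-M(v^*)=J_\theta(\theta-v^*)$, where
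\[
J_\theta=\E\big[(X_\theta^2+X_\theta X_{v^*}+X_{v^*}^2)xx^\top\big]\succeq\tfrac34\,\E[X_{v^*}^2xx^\top].
\]
For $\|\theta-v^*\|\le R=\|v^*\|$, the eigenvalues of $J_\theta$ thus lie in $[1/L,L]$ for a suitable $L=L(K)$, and $X_\theta^3$ has bounded size. This ball contains the starting point $0$. Lemma~\ref{lem:iht} with $\nu=C(\lambda+1/A)$ gives $\|\hat v-v^*\|\le C/A$.

Exchange the labels, if necessary, so that $v^*$ is a positive multiple of $b$. For large $A$ we have shown that $\hat u$ is a $k$-sparse unit vector with
\begin{equation}\label{eq:start}
\big\|\hat u-b/\|b\|\big\|\le c_*,\qquad\text{and that}\qquad \lambda\le c_*\vartheta^2 .
\end{equation}
The rest of the proof uses Step 2 only through \eqref{eq:start} and the fact that $\hat u$ does not depend on the second half of the sample.

\medskip\noindent\emph{Step 3.}
By \eqref{eq:r2}, \eqref{eq:Cerr} and \eqref{eq:start}, the numerator of $\hat a^2$ is
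\[
\|b\|^2\Var(X_{\hat u}^2)+O(c_*\Delta^2+\tau^2\lambda),
\]
and the denominator is $\Var(X_{\hat u}^2)+O(\lambda)$. Since $\tau^2\lambda\le c_*\Delta^2$, it follows that $\hat a\asymp\Delta$ and $\|\hat a\hat u-b\|\le Cc_*\Delta$.

For $\|\theta-b\|\le R\le\Delta$, \eqref{eq:r2} gives
\begin{align*}
\Cov(X_\theta^2-\hat r^2,X_{\hat u}x)
&=\Cov(X_{\theta-b}X_{\theta+b}-X_h^2,\ X_{\hat u}x)\\
&=2\hat a\Cov(X_{\hat u}x)(\theta-b)+O\big((R+c_*\Delta)\|\theta-b\|+\tau^2\lambda^2\big).
\end{align*}
The product $(X_\theta-\hat r)(X_\theta+\hat r)$ has size $C\tau^2$. Take $J_\theta=\Cov(X_{\hat u}x)$ and $\nu=C\tau^2\lambda/\Delta\le Cc_*\Delta$, and let $R$ be a large constant times $c_*\Delta$. For small $c_*$ the hypotheses of Lemma~\ref{lem:iht} hold. Hence
\begin{equation}\label{eq:b}
\|\hat b-b\|\le C\Delta\lambda/\vartheta^2,\qquad \|\hat b\|\asymp\Delta .
\end{equation}

\medskip\noindent\emph{Step 4.}
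Condition on the first half of the sample. By \eqref{eq:r3} and $\E x=0$,
\[
\E W=\E\big[\{\kappa X_b^3+3(\hat\tau^2-\sigma^2-X_b^2)X_h-X_h^3\}X_{\hat b}\big].
\]
By \eqref{eq:h}, \eqref{eq:tau} and \eqref{eq:start}, we have $|\hat\tau^2-\sigma^2|\le C\Delta^2$ and $\|h\|\le C\Delta\lambda/\vartheta^2\le C\Delta$. Together with \eqref{eq:b}, this yields
\[
\E W=\kappa\,\E X_{\hat b}^4+O(\Delta^4\lambda/\vartheta^2).
\]
The variable $W/(\hat\tau^3\|\hat b\|)$ has a bounded third absolute moment, so clipping it at $\pm1/\lambda$ changes its mean by $O(\lambda^2)$. By Bernstein's inequality, with probability at least $1-2e^{-t}$,
\[
|\bar W-\E W|\le C\tau^3\Delta\Big(\lambda^2+\sqrt{\frac tn}+\frac{t}{n\lambda}\Big)\le C\tau^3\Delta\Big(\lambda^2+\sqrt{\frac tn}\Big),
\]
where we used $t\le d$. We work on this event too. The total failure probability is at most $e^{-d}/2+2e^{-t}\le e^{1-t}$.

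The denominator of $\hat\kappa$ is $(1+O(\lambda))\E X_{\hat b}^4\asymp\Delta^4$, and $\lambda^2/\vartheta^3\le\lambda/\vartheta^2$. Therefore $|\hat\kappa-\kappa|\le C(\lambda/\vartheta^2+\vartheta^{-3}\sqrt{t/n})$. The map from $\kappa$ to $\omega$ is Lipschitz. The two values of $\zeta$ are bounded Lipschitz functions of $\omega\in[1/K,1-1/K]$. Applying $H_s$ at most doubles the distance to an $s$-sparse vector. We conclude that
\begin{equation}\label{eq:pilot}
|\hat\omega-\omega|+\frac{\|\tilde\beta_1-\beta_1\|+\|\tilde\beta_2-\beta_2\|}{\Delta}\le C\min\Big\{1,\ \frac{\lambda}{\vartheta^2}+\frac1{\vartheta^3}\sqrt{\frac tn}\Big\}.
\end{equation}
If $\|\hat b\|\le\hat\tau/A$ and $A$ is large, then $\Delta\le\sigma$ and $\tau\le2\sigma$. In this case \eqref{eq:pilot} gives $\ell(\tilde\beta,\beta)\le C\Psi_t(\Delta)$.

\medskip\noindent\emph{Step 5.}
Otherwise $\tau\le C\Delta$, and the right side of \eqref{eq:pilot} is at most $C\lambda$. The target $\theta^*=\Gamma(\hat\omega)(\beta_1,\beta_2)$ and the starting point are both $4s$-sparse. Put
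\[
h_j=\xi_j-\beta_j,\qquad \bar h=\|h_1\|+\|h_2\|,\qquad (f_1,f_2)=\Gamma(\omega)(h_1,h_2).
\]
Then $\bar h\asymp\|\theta-\theta^*\|$ and $\|(f_1,f_2)-(\theta-\theta^*)\|\le C|\hat\omega-\omega|\bar h$. Assume that $\bar h\le\Delta/2$, so that $\Delta_\theta\asymp\Delta$ and $\|\Delta_\theta w-\delta\|\le\bar h$.

Write $\rho_j=\epsilon+q_j$ and $U=X_{h_1+h_2-3h}$. A direct calculation gives
\[
(q_1,q_2,q_3)=
\begin{cases}
\big(-X_{h_1},\ X_\delta-X_{h_2},\ (2-3\omega)X_\delta+U\big),& z=1,\\
\big(-X_\delta-X_{h_1},\ -X_{h_2},\ (1-3\omega)X_\delta+U\big),& z=2.
\end{cases}
\]
In particular
\begin{equation}\label{eq:sum}
q_1+q_2+q_3=3(1\{z=1\}-\omega)X_\delta-3X_h ,
\end{equation}
whose mean given $x$ is $-3X_h$. Since $\E[\rho_1\rho_2\rho_3\mid x,z]=\E\epsilon^3+\sigma^2(q_1+q_2+q_3)+q_1q_2q_3$, we obtain
\begin{align}
\E[\rho_1\rho_2\mid x]&=\sigma^2-X_\delta X_{f_1}+X_{h_1}X_{h_2},\label{eq:quad}\\
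\E[\rho_1\rho_2\rho_3\mid x]&=\E\epsilon^3-3\sigma^2X_h-X_\delta^2X_{f_2}+Y,\label{eq:cub}
\end{align}
where $\|Y\|_{L^2}\le C\Delta\bar h(\bar h+\|h\|)$.

On label $l$, the factor $\rho_l$ has a coefficient vector of norm at most $\sigma+\bar h$, and the other two factors have norms at most $C\Delta$. So $\rho_1\rho_2$ has size $C(\sigma+\bar h)\Delta$, and $\rho_1\rho_2\rho_3$ has size $C(\sigma+\bar h)\Delta^2$. The constant in \eqref{eq:quad} drops out of the covariance. The constant in \eqref{eq:cub} drops out because $\E x=0$. Also $\sigma^2\|h\|/\Delta^2\le C\sigma\lambda$. Let $J_\theta$ be block diagonal with blocks $\Cov(X_wx)$ and $\E[X_w^2xx^\top]$. Lemma~\ref{lem:trim} now gives
\begin{equation}\label{eq:final}
\|G(\theta)-J_\theta(\theta-\theta^*)\|_*\le C\Big(\frac{\bar h}{\Delta}+|\hat\omega-\omega|+\lambda\Big)\bar h+C\sigma\lambda .
\end{equation}
Take $\nu=C\sigma\lambda$, and let $R$ be a large constant times $\Delta\lambda$. On the ball of radius $R$ the bracket is $O(\lambda)$. For large $C_0$, Lemma~\ref{lem:iht} applies and gives $\ell(\hat\beta,\beta)\le C\sigma\lambda\le C\Psi_t(\Delta)$. \qed

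\subsection{Proof of Theorem~\ref{thm:local}}

The second part of \eqref{eq:start} holds by assumption. It suffices to verify the first part, up to an exchange of labels.

In case (i), $H_{2s}(\beta_1^{(0)}-\beta_2^{(0)})$ is within $2\Delta/C_0$ of $\delta$ or $-\delta$. Hence $\hat u$ is within $4/C_0$ of $b/\|b\|$ or $-b/\|b\|$.

In case (ii), take $\hat u=\theta/\|\theta\|$, where $\theta$ is any $2s$-sparse vector such that
\begin{equation}\label{eq:search}
\|\theta\|\le A\hat\tau,\qquad \|\sC[X_\theta^2-\hat r^2;u]\|_*\le A\hat\tau^2\lambda\quad\text{for all $4s$-sparse unit vectors }u .
\end{equation}
By \eqref{eq:Cerr} and \eqref{eq:r2}, the vector $b$ is feasible. For a feasible $\theta\ne\pm b$, let $u$ and $v$ be the unit vectors along $\theta-b$ and $\theta+b$. Then
\[
\langle\Cov(X_\theta^2-\hat r^2,X_ux),v\rangle=\|\theta-b\|\,\|\theta+b\|\Var(X_uX_v)+O(\|h\|^2).
\]
Thus (C1) and \eqref{eq:Cerr} give $\|\theta-b\|\,\|\theta+b\|\le CA^2\tau^2\lambda$. The larger factor is at least $\|b\|$, so the smaller is at most $CA^2\Delta\lambda/\vartheta^2\le CA^2\Delta/\sqrt{C_0}$. This proves \eqref{eq:start} for large $C_0$. \qed

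\subsection{Proof of Theorem~\ref{thm:unequal}}

Put $\gamma=\lambda+\sigma^2/\Delta^2$ and $\sigma_l^2=\E[\epsilon^2\mid z=l]\le K\sigma^2$. The assumptions give $\sigma<\Delta$. Lemma~\ref{lem:trim}, \eqref{eq:r2} and \eqref{eq:quad} remain valid, and so do the conclusions of Steps 1 and 3. The right side of \eqref{eq:r3} gains the term $3\E[\zeta\epsilon^2]X_b$, whose $L^2$ norm is at most $C\sigma^2\Delta$.

In Step 2 we therefore have $\|g-\alpha_0M(b)\|_*\le C\gamma$ and $\|\alpha_0M(b)\|_*\ge c\eta$, while $\gamma/\eta\le2/\sqrt{C_0}$. So the algorithm does not stop. The argument of Step 2, with $C\gamma/\eta$ in place of $C/A$, yields \eqref{eq:start}. With an initial value, \eqref{eq:start} holds as in Theorem~\ref{thm:local}(i).

In Step 4, $\E W$ changes by $O(\sigma^2\Delta^2)$. Taking $t=d$, the left side of \eqref{eq:pilot} is at most $C\gamma$. Step 5 is reached because $\Delta>\sigma$.

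Let
\[
\psi_w=X_w^2x-\E[X_w^2x]-X_w\,\E[X_w^3x]/\E X_w^2
\]
be the residual of $X_w^2x$ after projection onto the span of $1$ and $X_w$. By (C1) and (C4), the eigenvalues of $\E[\psi_w\psi_w^\top]$ lie in $[1/K,C]$, and $\E[X_w^2X_f\psi_w]=\E[\psi_w\psi_w^\top]f$ for every $f$. If $P$ has three factors and size $N$, Lemma~\ref{lem:trim} gives $\|\sD[P;w]-\E[P\psi_w]\|_*\le C\lambda N$.

By \eqref{eq:sum}, the right side of \eqref{eq:cub} gains the term $3\omega(1-\omega)(\sigma_1^2-\sigma_2^2)X_\delta$. Since $\psi_w$ is orthogonal to $X_w$,
\[
\|\E[X_\delta\psi_w]\|=\|\E[X_{\delta-\Delta_\theta w}\psi_w]\|\le C\bar h .
\]
The constant in \eqref{eq:cub} drops out because $\E\psi_w=0$. Thus \eqref{eq:final} holds with $\E[\psi_w\psi_w^\top]$ as the second block of $J_\theta$ and with $\sigma^2/\Delta^2$ added inside the bracket. Let $R$ be a large constant times $\gamma\Delta$. The bracket is then $O(\gamma)$, and Lemma~\ref{lem:iht} with $\nu=C\sigma\lambda$ completes the proof. \qed

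\subsection{Proof of Theorem~\ref{thm:minimax}}

By scaling, let $\sigma=1$. The sparse Varshamov--Gilbert bound \citep[Lemma 4.10]{massart} gives a set $\mathcal W$ of at least $\max(3,e^{cd})$ unit vectors that are $(s-1)$-sparse, orthogonal to $e_1$ and at mutual distance at least $1/2$.

We use Fano's and Le Cam's inequalities in the following form \citep[Theorems 2.5 and 2.2]{tsybakov}. Suppose that $N\ge2$ parameters are separated by $2a$ in a pseudometric, and that the pairwise Kullback--Leibler (KL) divergences of the sample are at most $c\log N$ for a small absolute constant $c$. Then every estimator has error at least $a$ under one of these parameters, with probability bounded below by an absolute constant.

First take $\omega=2/3$, $\beta_1=\Delta_0e_1+\alpha w$ and $\beta_2=\alpha w$, where $w\in\mathcal W$ and $\alpha=c\lambda$. These parameters are separated by $\alpha$ in $\ell$. Revealing the labels bounds the KL divergences by $2n\alpha^2=2c^2d$. This gives the lower bound $c\lambda$. It proves the theorem if $\Delta_0$ exceeds a small constant, because then $\Psi_1(\Delta_0)\le C\lambda$.

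Now let $\Delta_0$ be below that constant, and take $\mu=0$. Given $x$, the response is $\zeta X_b+\epsilon$. We use a moment comparison from \citet{wy}, whose short proof we recall. If $U$ is bounded and centered, the density of $U+\epsilon$ divided by the standard normal density is
\[
\E e^{yU-U^2/2}=\sum_{j\ge0}\frac{\E U^j}{\sqrt{j!}}\,\sh_j(y),
\]
where the $\sh_j$ are the orthonormal Hermite polynomials. By Jensen's inequality this ratio is at least $e^{-\E U^2/2}$. Bounding KL by $\chi^2$ conditionally on $x$, the divergence for one observation between $(\omega,b)$ and $(\omega',b')$ is at most
\begin{equation}\label{eq:kl}
\E\Big[e^{X_{b'}^2/2}\sum_{j\ge2}\frac{\big(X_b^j\,\E\zeta^j-X_{b'}^j\,\E(\zeta')^j\big)^2}{j!}\Big].
\end{equation}
In both constructions below $\|b\|=b_0:=\sqrt2\Delta_0/3$, which ensures $\Delta_0\le\Delta\le2\Delta_0$. The first coordinates of $\beta_1$ and $-\beta_2$ are always at least $c\Delta_0$, so exchanging labels costs at least $c\Delta_0$.

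For the second construction, let $\omega=2/3$ and $b=b_0(\sqrt{1-\alpha^2}e_1+\alpha w)$, where $w\in\mathcal W$ and $\alpha=c\min(1,\lambda/\Delta_0^2)$. With $Y=|X_b|+|X_{b'}|$ we have $|X_b^j-X_{b'}^j|\le j|X_{b-b'}|Y^{j-1}$. Hence \eqref{eq:kl} is at most
\[
C\,\E[X_{b-b'}^2Y^2e^{CY^2}]\le C\Delta_0^4\alpha^2\le Cc^2d/n .
\]
The separation is at least a constant times $\Delta_0\alpha$. This gives the lower bound $c\min(\Delta_0,\lambda/\Delta_0)$.

For the third, let $b=b'=b_0e_1$, $\omega=2/3$ and $\omega'=2/3+\alpha$, where $\alpha=c\min(1,\Delta_0^{-3}n^{-1/2})$. The term $j=2$ in \eqref{eq:kl} vanishes, and $|\E\zeta^j-\E(\zeta')^j|\le C^j\alpha$. Hence \eqref{eq:kl} is at most $C\Delta_0^6\alpha^2\le Cc^2/n$. The separation is again at least a constant times $\Delta_0\alpha$. This gives the lower bound $c\min(\Delta_0,\Delta_0^{-2}n^{-1/2})$.

The largest of the three bounds is at least $c\Psi_1(\Delta_0)$. \qed

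\subsection{Proof of Theorem~\ref{thm:ld}}

We follow the conditional Hermite expansion of \citet{dplb}. Let $D=\lfloor j_0\Lambda_p/4\rfloor$, and write $f=\sum_{|\alpha|\le D}f_\alpha(\mathbf y)\sh_\alpha$. Here $\mathbf y$ is the vector of responses, and the $\sh_\alpha$ are the orthonormal Hermite polynomials in the design entries. The law of $\mathbf y$ does not depend on $u$ and is the same under $\Q$. Also $\Var_\Q f\ge\sum_{\alpha\ne0}\E f_\alpha^2$. By the Cauchy--Schwarz inequality it suffices to bound
\[
\Xi=\sum_{1\le|\alpha|\le D}\E\big[\E_\Pro(\sh_\alpha\mid\mathbf y)^2\big].
\]

For one observation and fixed $u$, $x$ and $y$ are independent given $X_u$, and
\[
\E[\sh_\alpha(x)\mid X_u]=\sqrt{|\alpha|!/\alpha!}\;u^\alpha\,\sh_{|\alpha|}(X_u).
\]
Put $\chi_j=\E[\E(\sh_j(X_u)\mid y)^2]$ and $F(a)=(1+\sum_{j\ge1}\chi_ja^j)^n$. Let $F_D$ be the part of $F$ of degree at most $D$. Introducing an independent copy $u'$ of $u$ and applying the multinomial theorem gives
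\[
\Xi=\E F_D(\langle u,u'\rangle)-1 .
\]

To bound $\chi_j$, scale so that $\tau=1$ and $\Delta=\vartheta$. Let $a_1=(1-\omega)\Delta$, $a_2=-\omega\Delta$ and $v_l=\sigma^2+a_l^2\in[c,1]$. Writing $\phi_v$ for the $N(0,v)$ density, $y$ has density $q=\omega\phi_{v_1}+(1-\omega)\phi_{v_2}$, and
\[
q(y)\,\E[X_u\mid y]=\omega(1-\omega)\Delta\,y\,\big\{\phi_{v_1}(y)/v_1-\phi_{v_2}(y)/v_2\big\}.
\]
We have $|v_1-v_2|=\eta\Delta^2$, and $|\partial_v(\phi_v(y)/v)|\le C(1+y^2)q(y)$ for $v$ between $v_1$ and $v_2$. Hence $\chi_1\le C\eta^2\vartheta^6$. For $j\ge2$, conditioning also on $z$ and using Jensen's inequality gives $\chi_j\le\E(a_z^2/v_z)^j\le C\vartheta^4$.

For $0\le i\le j_0$ we have $i/s\le1/2$, and the bound on $n$ yields
\[
F(i/s)\le\exp\big(Cn\eta^2\vartheta^6i/s+Cn\vartheta^4ij_0/s^2\big)\le e^{i\Lambda_p/4}.
\]
The coefficients of $F$ are nonnegative. So for $i>j_0$,
\[
F_D(i/s)\le(i/j_0)^DF(j_0/s)\le e^{Di/j_0}e^{i\Lambda_p/4}\le e^{i\Lambda_p/2}.
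\]
The supports of $u$ and $u'$ share exactly $i$ coordinates with probability at most $\binom si(s/p)^i\le e^{-i\Lambda_p}/i!$. Since $F_D(0)=1$,
\[
\Xi\le\sum_{i\ge1}\frac{e^{-i\Lambda_p/2}}{i!}=e^{s/\sqrt p}-1 ,
\]
as claimed. \qed

\subsection{Proofs of the Lemmas}\label{sec:lemmas}

\begin{proof}[Proof of Lemma~\ref{lem:trim}]
Let $\mathcal A$ be the set of $10k$-sparse vectors in the unit ball of $\R^{p+2}$. It is a union of at most $e^{Cd}$ Euclidean balls of dimension at most $Cd$. By homogeneity we may take $N=1$. Rescaling the factors separately for each label, we may assume that all $a_{j,l}$ lie in $\mathcal A$. It suffices to show that
\[
\Big|\frac1{n_1}\sum_{i\le n_1,\ i\notin I(P)}P_i\langle Z_i,u\rangle-\E[P\langle Z,u\rangle]\Big|\le C\lambda
\]
uniformly in the $a_{j,l}$ and in $u\in\mathcal A$.

\emph{From trimming to clipping.} For fixed $a\in\mathcal A$ and $|I|=m$, sub-Gaussianity gives $\E\exp(c\sum_{i\in I}\langle Z_i,a\rangle^2)\le2^m$. Take a union bound over $I$ and over a $1/2$-net of each ball. The square root of this sum is a seminorm in $a$, so passing from the net to the ball loses only a constant factor. With probability at least $1-e^{-d}/4$, therefore,
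\begin{equation}\label{eq:top}
\sum_{i\in I}\langle Z_i,a\rangle^2\le m\Lambda^2\quad\text{for all }|I|=m,\ a\in\mathcal A,\qquad \Lambda^2=C\log(e/\lambda).
\end{equation}

Let $B=C_1\lambda^{-1/2}$, with $C_1\ge1$ so large that $B\ge(4\Lambda)^5$ for all $\lambda\le1$. Let $\varphi$ denote clipping to $[-B,B]$. For each of the ten vectors $a_{j,l}$, at most $m/16$ indices $i\in I(P)$ have $|\langle Z_i,a_{j,l}\rangle|>4\Lambda$. So some $i\in I(P)$ has $|P_i|\le B$. By the definition of $I(P)$, it follows that $P_i=\varphi(P_i)$ for all $i\notin I(P)$.

By \eqref{eq:top}, the trimmed average thus differs from the full average of $f=\varphi(P)\langle Z,u\rangle$ by at most $Bm\Lambda/n_1\le C\lambda$. Also
\[
|\E f-\E[P\langle Z,u\rangle]|\le B^{-2}\,\E|P^3\langle Z,u\rangle|\le C\lambda .
\]

\emph{Chaining.} The function $f$ is indexed by a point of $\mathcal A^{11}$. We equip this set with the maximum of the eleven Euclidean distances. If two indices are within $\varrho\le2$, then $\|P-P'\|_{L^q}\le C\varrho q^{5/2}$ for $q\ge1$. Since
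\[
|\varphi(P)-\varphi(P')|\le\min\{|P-P'|,\ (2B)^{4/5}|P-P'|^{1/5}\},
\]
the increment $Y=f-f'$ satisfies $\|Y\|_{L^4}\le C\varrho$ and $\|Y\|_{L^q}\le CB\varrho^{1/5}q$. For integers $q\ge3$, therefore,
\[
\E|Y|^q\le\|Y\|_{L^4}^2\,\|Y\|_{L^{2q-4}}^{q-2}\le Cq!\,\varrho^2(CB\varrho^{1/5})^{q-2}.
\]
By Bernstein's inequality under this moment condition \citep[Theorem 2.10]{blm}, the average of $Y$ is within $C(\varrho\sqrt{t/n}+B\varrho^{1/5}t/n)$ of its mean with probability at least $1-2e^{-t}$.

For $j\ge1$ choose a $2^{-j}$-net of $\mathcal A^{11}$ with at most $e^{Cjd}$ points. For $j=0$ use the single point $0$, at which $f=0$. Apply the last bound with $t=C_2jd$ to all pairs of points from nets $j-1$ and $j$ at distance at most $3\cdot2^{-j}$. For large $C_2$ all these bounds hold with probability at least $1-e^{-d}/4$. The centered average is continuous in the index, so it is uniformly bounded by
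\[
C\sum_{j\ge1}\big(2^{-j}\sqrt j\,\lambda+B2^{-j/5}j\lambda^2\big)\le C\lambda .\qedhere
\]
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:iht}]
We start with the thresholding bound of \citet{jtk}. Let $v=\theta-G(\theta)/L$. Let $F$ be the set of coordinates kept by $H_k$, let $S$ be the support of $\theta^*$, and put $j=|S\setminus F|$. If $j>0$, the set $F\setminus S$ has $k-|S|+j$ elements. Each entry of $v$ on this set is at least as large in magnitude as every entry on $S\setminus F$. Hence
\[
\|v_{S\setminus F}\|^2\le\frac{j}{k-|S|+j}\|v_{F\setminus S}\|^2\le\frac{4s}{k}\|(v-\theta^*)_{F\cup S}\|^2 .
\]
This is trivially true for $j=0$. Since $H_k(v)-\theta^*=(v-\theta^*)_{F\cup S}-v_{S\setminus F}$ and $k\ge64L^4s$,
\[
\|H_k(v)-\theta^*\|\le\Big(1+\frac1{4L^2}\Big)\|(v-\theta^*)_{F\cup S}\| .
\]

Now $|F\cup S|\le2k$, and $I-J_\theta/L$ has operator norm at most $1-L^{-2}$. So for $\|\theta-\theta^*\|\le R$, the last norm is at most $(1-\frac{3}{4L^2})\|\theta-\theta^*\|+\nu/L$. It follows that
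\[
\|H_k(v)-\theta^*\|\le\Big(1-\frac1{2L^2}\Big)\|\theta-\theta^*\|+\frac{4L\nu}{2L^2}.
\]
As $4L\nu\le R$, the iterates stay in the ball of radius $R$. Iterating the inequality proves the lemma.
\end{proof}

\begin{thebibliography}{99}\small

\bibitem[Arpino and Venkataramanan(2023)]{av} Arpino, G. and R. Venkataramanan (2023). Statistical-computational tradeoffs in mixed sparse linear regression. \emph{COLT}. arXiv:2303.02118.

\bibitem[Blumensath and Davies(2009)]{bd} Blumensath, T. and M. E. Davies (2009). Iterative hard thresholding for compressed sensing. \emph{Applied and Computational Harmonic Analysis} 27.

\bibitem[Bordes et al.(2013)]{bkv} Bordes, L., I. Kojadinovic, and P. Vandekerkhove (2013). Semiparametric estimation of a two-component mixture of linear regressions in which one component is known. arXiv:1301.3473.

\bibitem[Boucheron et al.(2013)]{blm} Boucheron, S., G. Lugosi, and P. Massart (2013). \emph{Concentration Inequalities}. Oxford University Press.

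\bibitem[Brennan and Bresler(2020)]{bb} Brennan, M. and G. Bresler (2020). Reducibility and statistical-computational gaps from secret leakage. \emph{COLT}. arXiv:2005.08099.

\bibitem[Cao et al.(2027)]{cqw} Cao, Y., H. Qi, and H. Wang (2027). Learning mixtures of linear regressions in polynomial time. arXiv:2612.50967.

\bibitem[Chaganty and Liang(2013)]{cl} Chaganty, A. T. and P. Liang (2013). Spectral experts for estimating mixtures of linear regressions. \emph{ICML}.

\bibitem[Chen and Cand\`es(2017)]{cc} Chen, Y. and E. J. Cand\`es (2017). Solving random quadratic systems of equations is nearly as easy as solving linear systems. \emph{Communications on Pure and Applied Mathematics} 70.

\bibitem[Chen et al.(2014)]{cyc} Chen, Y., X. Yi, and C. Caramanis (2014). A convex formulation for mixed regression with two components: Minimax optimal rates. \emph{COLT}. arXiv:1312.7006.

\bibitem[Damian et al.(2024)]{dplb} Damian, A., L. Pillaud-Vivien, J. D. Lee, and J. Bruna (2024). Computational-statistical gaps in Gaussian single-index models. arXiv:2403.05529.

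\bibitem[Doss et al.(2020)]{dwyz} Doss, N., Y. Wu, P. Yang, and H. H. Zhou (2020). Optimal estimation of high-dimensional location Gaussian mixtures. arXiv:2002.05818.

\bibitem[Eldar and Mendelson(2014)]{em} Eldar, Y. C. and S. Mendelson (2014). Phase retrieval: Stability and recovery guarantees. \emph{Applied and Computational Harmonic Analysis} 36.

\bibitem[Fan et al.(2018)]{flwy} Fan, J., H. Liu, Z. Wang, and Z. Yang (2018). Curse of heterogeneity: Computational barriers in sparse mixture models and phase retrieval. arXiv:1808.06996.

\bibitem[Hopkins(2018)]{hopkins} Hopkins, S. B. (2018). \emph{Statistical Inference and the Sum of Squares Method}. PhD thesis, Cornell University.

\bibitem[Jain et al.(2014)]{jtk} Jain, P., A. Tewari, and P. Kar (2014). On iterative hard thresholding methods for high-dimensional M-estimation. \emph{NeurIPS}. arXiv:1410.5137.

\bibitem[Kakade et al.(2011)]{kkks} Kakade, S. M., A. T. Kalai, V. Kanade, and O. Shamir (2011). Efficient learning of generalized linear and single index models with isotonic regression. \emph{NeurIPS}.

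\bibitem[Kwon et al.(2021)]{khc} Kwon, J., N. Ho, and C. Caramanis (2021). On the minimax optimality of the EM algorithm for learning two-component mixed linear regression. \emph{AISTATS}. arXiv:2006.02601.

\bibitem[Massart(2007)]{massart} Massart, P. (2007). \emph{Concentration Inequalities and Model Selection}. Springer.

\bibitem[Radojicic et al.(2025)]{rnv} Radojicic, U., K. Nordhausen, and J. Virta (2025). Unsupervised linear discrimination using skewness. arXiv:2508.02412.

\bibitem[St\"adler et al.(2010)]{sbv} St\"adler, N., P. B\"uhlmann, and S. van de Geer (2010). $\ell_1$-penalization for mixture regression models. \emph{TEST} 19.

\bibitem[Tsybakov(2009)]{tsybakov} Tsybakov, A. B. (2009). \emph{Introduction to Nonparametric Estimation}. Springer.

\bibitem[Wang et al.(2020)]{wglx} Wang, D., X. Guo, S. Li, and J. Xu (2020). Robust high dimensional expectation maximization algorithm via trimmed hard thresholding. arXiv:2010.09576.

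\bibitem[Wang et al.(2024)]{wzm} Wang, N., X. Zhang, and Q. Mai (2024). Statistical analysis for a penalized EM algorithm in high-dimensional mixture linear regression model. \emph{Journal of Machine Learning Research} 25(222), 1--85. arXiv:2307.11405.

\bibitem[Wang et al.(2015)]{wgnl} Wang, Z., Q. Gu, Y. Ning, and H. Liu (2015). High dimensional EM algorithm: Statistical optimization and asymptotic normality. \emph{NeurIPS}. arXiv:1412.8729.

\bibitem[Wu and Rebeschini(2021)]{wr} Wu, F. and P. Rebeschini (2021). Hadamard Wirtinger flow for sparse phase retrieval. \emph{AISTATS}.

\bibitem[Wu and Yang(2020)]{wy} Wu, Y. and P. Yang (2020). Optimal estimation of Gaussian mixtures via denoised method of moments. \emph{Annals of Statistics} 48.

\bibitem[Yi and Caramanis(2015)]{yc} Yi, X. and C. Caramanis (2015). Regularized EM algorithms: A unified framework and statistical guarantees. \emph{NeurIPS}. arXiv:1511.08551.

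\bibitem[Zhang et al.(2020)]{zmcl} Zhang, L., R. Ma, T. T. Cai, and H. Li (2020). Estimation, confidence intervals, and large-scale hypotheses testing for high-dimensional mixed linear regression. arXiv:2011.03598.

\bibitem[Zilber and Nadler(2023)]{zn} Zilber, P. and B. Nadler (2023). Imbalanced mixed linear regression. arXiv:2301.12559.

\end{thebibliography}

\end{document}
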